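# A Short Proof of Conditional Optimality for Learning Automata with 2-state Bayesian Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The β-type learning automaton with 2-state Bayesian estimators is considered in a stationary random environment. Hara, Kanayama, Watanabe, Kato and Kamaya showed that it is optimal when a certain threshold separates the mean penalty of the best action from those of the other actions. Their proof first shows that every action is chosen infinitely often, and then establishes a law of large numbers for the log-likelihood ratios. This paper proves the theorem without either step, from one telescoping sum and one inequality between action probabilities. No martingale convergence theorem, law of large numbers or conditional Borel–Cantelli lemma is used. The proof holds for every learning rate, every bounded response distribution and every rule for breaking ties.

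## 1 Introduction

A central question in reinforcement learning is whether an agent that observes only the results of its own choices will settle on the best action. The learning automaton (LA) is one of the oldest models in which this question can be answered exactly [1].

The β-type LA of Hara and Abe [2] attaches a Bayesian estimator to each action, draws one value from each estimator, and takes the action with the best value. It is thus a form of Thompson sampling [3] whose model need not contain the true environment. To save memory, Hara et al. [4] reduced each estimator to two states. Hara, Kanayama, Watanabe, Kato and Kamaya [5] then gave a sufficient condition for this automaton to be optimal.

The proof in [5] follows the usual route to almost sure consistency, which is also taken for Thompson sampling in [6],[7]. One shows that every action is tried infinitely often, deduces that every estimator converges, and reads off the limit of the action probabilities. The limit of a posterior under an incorrect model was identified by Berk [8]. Recently, Dai, Chen and Qian [9] studied Thompson sampling over finitely many incorrect models by stochastic stability methods.

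This study takes a shorter route. For each action, consider the probability of choosing it, multiplied by the odds that its estimator is in the wrong state. A telescoping sum shows that this product tends to zero, however the actions are chosen. The squared probability of a non-optimal action is at most the sum of two such products, and the theorem follows.

The ingredients have precedents.

- A small power of the likelihood ratio is already used as a supermartingale in [5, (31)–(34)]. Such powers also appear in the theory of misspecified learning [10].
- Summing the decrements of a supermartingale is a standard device, as in Robbins and Siegmund [11].
- Inequality (11) below is a two-state version of a comparison due to Agrawal and Goyal [12, Lemma 1], who combine it with concentration bounds to estimate regret.

The contribution here is to combine these ideas, through inequality (12), so that the number of trials of an action never has to be considered. No result from these papers is assumed.

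## 2 Learning Automaton

**(1) Random Environment**

The environment has actions $\alpha_1,\dots,\alpha_r$, a bounded set $X\subset\mathbb R$ of responses, and unknown distributions $f_1,\dots,f_r$ on $X$. This includes the P-, Q- and S-models, in which $X$ is respectively $\{0,1\}$, a finite set and a bounded interval. Responses are penalties. Let $\xi_i$ denote a random variable with distribution $f_i$, and put $c_i=E[\xi_i]$.

**(2) Learning Automaton and Environment Interaction**

In trial $t=0,1,2,\dots$, the automaton chooses an action $\alpha(t)$ and receives a response $x(t)$. Let $\mathcal F_t$ be the σ-algebra of the history before trial $t$. The environment is stationary: given $\mathcal F_t$ and $\alpha(t)=\alpha_i$, the response $x(t)$ has distribution $f_i$. The action probabilities are

$$\phi_i(t)=\Pr[\alpha(t)=\alpha_i\mid\mathcal F_t].$$

**Definition 2.1.** Suppose that $c_i$ has a unique minimum at $i=i_0$. The automaton is *optimal* if $\phi_{i_0}(t)\to1$ almost surely (a.s.).

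Conditional optimality means optimality in every environment that satisfies a stated condition.

## 3 β-Type Learning Automaton with 2-state Bayesian Estimators

Fix a learning rate $\gamma>0$, numbers $\underline x<\overline x$, and output values $0<\mu_1<\mu_2<1$ on the normalized scale. Put

$$N(x)=\frac{x-\underline x}{\overline x-\underline x},\qquad q_k(x)=\mu_k^{N(x)}(1-\mu_k)^{1-N(x)}\quad(k=1,2).\tag{1}$$

Each action $\alpha_i$ has an estimator $BE_i$ with states $\omega_1,\omega_2$ and state probabilities $\lambda_{i1}(t),\lambda_{i2}(t)$. The automaton runs as follows.

**Step 0:** Set $\lambda_{i1}(0)=\lambda_{i2}(0)=1/2$ for all $i$.

**Step 1:** Independently given $\mathcal F_t$, each $BE_i$ enters state $\omega_k$ with probability $\lambda_{ik}(t)$ and outputs $\mu_k$. An action with the lowest output is chosen as $\alpha(t)$.

**Step 2:** If $\alpha(t)=\alpha_i$, set

$$\lambda_{ik}(t+1)=\frac{\lambda_{ik}(t)\,q_k(x(t))^\gamma}{\lambda_{i1}(t)\,q_1(x(t))^\gamma+\lambda_{i2}(t)\,q_2(x(t))^\gamma}\quad(k=1,2).\tag{2}$$

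Leave the other estimators unchanged, and return to Step 1 for trial $t+1$.

All state probabilities remain positive. The algorithm in [5] names no rule for ties in Step 1, although the factor $1/r$ in its formula (40) corresponds to a uniform choice. The main theorem is proved below for any rule, which may be random and may depend on the history.

## 4 Conditional Optimality

Put

$$\kappa=\log\frac{1-\mu_1}{1-\mu_2}-\log\frac{\mu_1}{\mu_2}>0,\qquad \hat\mu=\frac1\kappa\log\frac{1-\mu_1}{1-\mu_2}.\tag{3}$$

Since $N$ is affine, (1) gives

$$E\left[\log\frac{q_2(\xi_i)}{q_1(\xi_i)}\right]=\kappa\,\bigl(N(c_i)-\hat\mu\bigr).\tag{4}$$

**Definition 4.1.** The *asymptotic carrier* $M_i$ is the set of $k\in\{1,2\}$ that maximize $E[\log q_k(\xi_i)]$.

For finite $X$, these are the indices that minimize the divergence $\sum_x f_i(x)\log(f_i(x)/q_k(x))$. By (4), $M_i$ is $\{1\}$, $\{1,2\}$ or $\{2\}$ according as $N(c_i)$ is less than, equal to or greater than $\hat\mu$.

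The two theorems are numbered as in [5]. The second is the main theorem, and its proof here does not use the first.

**Theorem 4.1.** *If ties are broken uniformly at random, then for every $i$,*

$$\lim_{t\to\infty}\sum_{k\in M_i}\lambda_{ik}(t)=1\quad a.s.\tag{5}$$

**Theorem 4.2.** *Suppose that*

$$N(c_{i_0})<\hat\mu<N(c_i)\qquad(i\ne i_0).\tag{6}$$

*Then, for any rule for breaking ties, the automaton is optimal: $\phi_{i_0}(t)\to1$ a.s.*

**Definition 4.2.** If $M_i=\{k\}$ and $l$ is the other index, the *likelihood ratio* of $BE_i$ is

$$L_i(t)=\lambda_{il}(t)/\lambda_{ik}(t).$$

**Lemma 4.1.** *If $M_i$ has one element, then $\phi_i(t)L_i(t)\to0$ a.s.*

**[Proof of Lemma 4.1]**

Let $h(x)=\gamma\log(q_l(x)/q_k(x))$. This function is bounded on $X$, and $E[h(\xi_i)]<0$ by the definition of $M_i$. Hence $s\mapsto E[e^{sh(\xi_i)}]$ has value $1$ and negative derivative at $s=0$. Fix $s\in(0,1)$ such that

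$$\rho_i=E[e^{sh(\xi_i)}]<1.$$

Put $Z(t)=L_i(t)^s$, so that $Z(0)=1$. By (2), trial $t$ multiplies $Z$ by $e^{sh(x(t))}$ if $\alpha_i$ is chosen, and leaves it unchanged otherwise. Therefore

$$E[Z(t)]-E[Z(t+1)]=(1-\rho_i)\,E[\phi_i(t)Z(t)].\tag{7}$$

Summing over $t$ and using $Z\ge0$ gives

$$E\Bigl[\sum_{t\ge0}\phi_i(t)Z(t)\Bigr]\le\frac1{1-\rho_i}.\tag{8}$$

The series is thus finite a.s., so $\phi_i(t)Z(t)\to0$ a.s.

It remains to remove the exponent $s$. Every value of $Z$ other than the initial one is produced by a trial of $\alpha_i$, so

$$E\Bigl[\sup_t Z(t)\Bigr]\le1+\sum_{t\ge0}E\bigl[\mathbf 1_{\{\alpha(t)=\alpha_i\}}Z(t+1)\bigr]=1+\rho_i\sum_{t\ge0}E[\phi_i(t)Z(t)]<\infty.\tag{9}$$

Hence $Z$ is bounded a.s., and $\phi_iL_i=(\phi_iZ)\,Z^{1/s-1}\to0$ a.s. ∎

In the next two proofs, the argument $t$ is omitted.

**[Proof of Theorem 4.1]**

If $BE_i$ outputs $\mu_1$, then $\alpha_i$ is chosen with probability at least $1/r$. Hence $\lambda_{i1}\le r\phi_i$, and Lemma 4.1 gives $\lambda_{i1}L_i\to0$ a.s.

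If $M_i=\{1\}$, then $\lambda_{i2}=\lambda_{i1}L_i\to0$. If $M_i=\{2\}$, then $\lambda_{i1}^2\le\lambda_{i1}L_i\to0$. If $M_i=\{1,2\}$, the sum in (5) is identically $1$. ∎

**[Proof of Theorem 4.2]**

By (6), $L_{i_0}=\lambda_{i_02}/\lambda_{i_01}$, and $L_i=\lambda_{i1}/\lambda_{i2}$ for $i\ne i_0$.

The action $\alpha_{i_0}$ is chosen whenever $BE_{i_0}$ alone outputs $\mu_1$, so

$$\phi_{i_0}\ge\lambda_{i_01}\prod_{j\ne i_0}\lambda_{j2}.\tag{10}$$

Another action $\alpha_i$ can be chosen only if $BE_i$ outputs $\mu_1$ or all estimators output $\mu_2$. With (10), this gives

$$\phi_i\le\lambda_{i1}+\prod_{j=1}^r\lambda_{j2}\le L_i+\phi_{i_0}L_{i_0}.\tag{11}$$

Multiplying by $\phi_i$, and using $\phi_i\le1$ in the last term, yields

$$\phi_i^2\le\phi_iL_i+\phi_{i_0}L_{i_0}.\tag{12}$$

Both terms on the right tend to $0$ a.s. by Lemma 4.1. Thus $\phi_i\to0$ for every $i\ne i_0$, and $\phi_{i_0}\to1$ a.s. ∎

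## 5 Discussion

**(1) Comparison with earlier proofs**

The difficulty in the theorem is that an estimator learns only when its action is chosen. In [5], a first supermartingale is used to show that every action is chosen infinitely often. A second, normalized by the number of trials, gives matching upper and lower limits for the average log-likelihood ratio. That route can be shortened by quoting the conditional Borel–Cantelli lemma for the first stage, and the strong law of large numbers along the random times of the trials for the second. Both stages then remain, and each rests on a limit theorem.

In (12), each likelihood ratio appears multiplied by the probability of updating it, which is the same weight that appears in (7). This is why both stages disappear. Beyond conditioning, the proof uses only that expectations of non-negative terms can be summed, and that an integrable variable is finite a.s. The longer argument in [5] also finds the exact exponential rate of $L_i$ per trial of $\alpha_i$. That rate is not part of either theorem and is not derived here.

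**(2) Uniform ties**

With uniform ties, Theorem 4.2 does not even need (9). In this case

$$\phi_{i_0}\ge\frac1r\prod_{j\ne i_0}\lambda_{j2},\qquad \phi_i\le\lambda_{i1}+\frac1r\prod_{j=1}^r\lambda_{j2}\quad(i\neq i_0),$$

so $\phi_i^2\le\phi_i\lambda_{i1}+\phi_{i_0}\lambda_{i_02}$. For each estimator, the probability of the state outside the carrier is at most $\min(1,L)\le L^s$. Under (6), the bound (8) therefore gives the stronger conclusion

$$E\Bigl[\sum_{t\ge0}\phi_i(t)^2\Bigr]\le\frac1{1-\rho_i}+\frac1{1-\rho_{i_0}}\qquad(i\ne i_0).\tag{13}$$

**(3) The threshold**

Formula (27) for $\hat\mu$ is garbled in the copy of [5] used for this paper. The value in (3) is the one at which the two divergences agree, and no other constant $\mu'\in(0,1)$ can replace it in (6). To see this, take a P-model with two actions, $N(x)=x$ and uniform ties. Choose $c_1<\mu'<c_2$ with both means strictly on the same side of $\hat\mu$. By Theorem 4.1, both estimators concentrate on the same state, so both action probabilities tend to $1/2$.

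**(4) The normalizing interval**

The authors of [5] also discuss searching for an interval $[\underline x,\overline x]$ that satisfies (6). Theorem 4.2 takes (6) as its hypothesis, and no claim is made here that such a search succeeds.

The theorem does apply after a successful search that keeps the state probabilities positive. The proof allows arbitrary positive initial probabilities, with $Z(0)$ in place of the initial value $1$. For each $m$, apply it conditionally on $\mathcal F_m$ to the automaton whose search is stopped at trial $m$. A countable union over $m$ shows that $\phi_{i_0}(t)\to1$ a.s. on the event that the search ends at an interval satisfying (6).

## 6 Conclusion

The conditional optimality of the β-type LA with 2-state Bayesian estimators follows from the telescoping identity (7) and the inequality (12). The same lemma gives the concentration of each estimator on its asymptotic carrier, so both theorems of [5] are recovered in full. The argument also shows that optimality does not depend on the rule for ties, and it yields the bound (13) when ties are broken uniformly.
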